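# A LOWER BOUND FOR DETERMINISTIC IMPLEMENTATIONS OF NEWTON'S METHOD BASED ON GRAPHICAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton method of Hoheisel, Kanzow, Mordukhovich and Phan converges superlinearly under metric regularity and two further assumptions, none of which requires Lipschitz continuity. We show that this speed can be lost when evaluations are counted instead of iterations. Let $n\ge4$, and consider any deterministic method that learns about $H\colon\mathbb R^n\to\mathbb R^n$ by evaluating $H(x)$ and the graphical derivative $DH(x)(d)$. We construct a homeomorphism $H$ that satisfies all assumptions of their local theorem, and on which the exact Newton iteration converges superlinearly from every starting point. Yet the error of the given method after $N$ evaluations is at least $\exp(-N^{12/(n-3)})$ for infinitely many $N$. For $n\ge16$ this excludes even linear convergence. On a normalized class of such mappings, the deterministic worst-case cost of a small accuracy $\varepsilon$ lies between $(\log\frac1\varepsilon)^{(n-3)/12}$ and $O((\log\frac1\varepsilon)^{n+1})$ evaluations. On the same class, randomization restores superlinear convergence.

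**Key words.** nonsmooth equations, Newton's method, graphical derivatives, metric regularity, evaluation complexity

**AMS subject classification.** 49J53, 65K15, 65Y20

## 1 Introduction

Consider a system of equations
$$H(x)=0\tag{1.1}$$
given by a continuous mapping $H\colon\mathbb R^n\to\mathbb R^n$. Newton-type methods for nonsmooth $H$ differ in what replaces the Jacobian. Qi and Sun [15] and Qi [14] use a matrix from a generalized Jacobian, and Pang [12] uses the directional derivative. Hoheisel, Kanzow, Mordukhovich and Phan [6] use the graphical derivative and iterate
$$-H(x^k)\in DH(x^k)(d^k),\qquad x^{k+1}=x^k+d^k.\tag{1.2}$$
They prove local superlinear convergence under metric regularity and two assumptions, (H1) and (H2), recalled below. A distinctive feature of their theorem is that $H$ need not be Lipschitzian.

The inclusion in (1.2) is itself a nonlinear problem. One would therefore like to strengthen the theorem so that it accounts for the work spent on this inclusion, for instance by an inexact version that tries finitely many directions per step.

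Convergence results that do count evaluations are known in other settings. Potra, Qi and Sun [13] obtain superlinear secant methods for semismooth equations in one variable and for certain composite systems. Charisopoulos and Davis [2] obtain superlinear convergence for sharp semismooth Lipschitzian problems from subgradient evaluations. The semismooth* method of Gfrerer and Outrata [4] assembles a linear system from suitable coderivative elements. Closest to our question is the work of Khan and Yuan [9]. They construct a Clarke subgradient of a function of two variables from four directional derivatives, and observe that their formula fails for three variables.

Our main result is that, in dimensions $n\ge16$, **the assumptions of [6] do not guarantee even linear convergence for any deterministic method based on evaluations of $H$ and $DH$**. This covers every deterministic inner solver for (1.2) of that kind, with any line search, finite differences and memory. Our example is locally Lipschitzian and directionally differentiable at every point except the solution, and its inverse is globally Lipschitzian. In the worst case the number of evaluations grows like a power of $\log(1/\varepsilon)$ with exponent proportional to $n$, as it does for grid search.

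The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [11]. Related lower bounds concern Brouwer fixed points without a regularity assumption [5], or let the dimension grow with the number of evaluations. Examples of the latter are the bound of Jang and Ryu [7] for fixed points with higher derivatives, and the separation of deterministic from randomized nonsmooth optimization in [8]. Here the dimension is fixed, the solution is regular, and a single equation defeats the method asymptotically.

Section 2 recalls the assumptions and describes the computational model. Section 3 proves the lower bound. Section 4 gives the upper bound and compares other kinds of information. Section 5 lists remaining questions.

Norms are Euclidean, $B_r(x)$ is a closed ball, and $\hat a:=a/\|a\|$ is the *direction* of $a\ne0$. Smooth means $C^\infty$. We fix a smooth nonincreasing function $\xi\colon\mathbb R\to[0,1]$ with $|\xi'|\le2$ that equals $1$ on $(-\infty,1]$ and vanishes exactly on $[2,\infty)$.

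## 2 Tools of Variational Analysis

The *graphical derivative* of $H$ and its *restrictive* version are the sets of cluster points
$$DH(x)(z)=\mathop{\rm Lim\,sup}_{t\downarrow0,\ h\to z}\frac{H(x+th)-H(x)}t,\qquad \widetilde DH(x)(z)=\mathop{\rm Lim\,sup}_{t\downarrow0}\frac{H(x+tz)-H(x)}t.$$
Both equal $\{H'(x;z)\}$ if $H$ is Lipschitzian near $x$ and directionally differentiable at $x$ [6, Proposition 2.2]. The mapping $H$ is *metrically regular* around a zero $\bar x$ if, for some $\mu>0$, we have ${\rm dist}(x;H^{-1}(y))\le\mu\|y-H(x)\|$ for all $(x,y)$ near $(\bar x,0)$. The two further assumptions of [6] are as follows.

**(H1)** There is $C>0$ such that for all $x$ near $\bar x$, all $z$ near $0$, and all $d$ with $-H(x)\in DH(x)(d)$, some $w\in\widetilde DH(x)(z)$ satisfies $C\|d-z\|\le\|w+H(x)\|+o(\|x-\bar x\|)$.

**(H2)** $\|H(x)+v\|=o(\|x-\bar x\|)$ as $x\to\bar x$, uniformly over $v\in\widetilde DH(x)(\bar x-x)$.

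Metric regularity makes the inclusion in (1.2) solvable near $\bar x$ [6, Proposition 3.2]. Together with (H1) and (H2), it yields local superlinear convergence [6, Theorem 3.3].

For a mapping $F$ that is directionally differentiable at $x\ne c$, define the *defect*
$$\Delta_F(x;c):=\frac{\|F(x)+F'(x;c-x)\|}{\|x-c\|}.$$

**Definition 2.1 (normalized class).** The class $\mathcal H_n$ consists of the homeomorphisms $H$ of $\mathbb R^n$ with the following properties, where $\bar x:=H^{-1}(0)$.

**(a)** $H^{-1}$ is Lipschitzian with constant $2$, and $H(x)=x$ for $\|x\|\ge1$.

**(b)** On $\mathbb R^n\setminus\{\bar x\}$ the mapping $H$ is locally Lipschitzian and directionally differentiable, with $\Delta_H(x;\bar x)\le1/8$. Moreover, $\Delta_H(x;\bar x)\to0$ as $x\to\bar x$.

**(c)** $\widetilde DH(\bar x)(z)\neq\emptyset$ for all $z$.

**Proposition 2.2 (the exact Newton method).** *Every $H\in\mathcal H_n$ is metrically regular and satisfies (H1) and (H2). For every starting point, (1.2) defines a unique sequence. Its error decreases by a factor of at least $4$ per step and tends to zero superlinearly.*

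**Proof.** Metric regularity follows from (a), and (H2) from (b). For $x\ne\bar x$, the continuous mapping $H'(x;\cdot)$ satisfies
$$\|d-z\|\le2\|H'(x;d)-H'(x;z)\|.$$
It is thus injective with closed range, and hence bijective by invariance of domain. Taking for $d$ the unique Newton direction gives (H1) at $x$ with $C=1/2$. Taking also $z=\bar x-x$ gives
$$\|x+d-\bar x\|\le2\Delta_H(x;\bar x)\,\|x-\bar x\|.\tag{2.1}$$
At $x=\bar x$, property (a) forces $d=0$ and $\|w\|\ge\|z\|/2$ for every $w\in\widetilde DH(\bar x)(z)$. So (H1) holds there by (c). $\square$

**Definition 2.3 (deterministic method).** An *evaluation* at a query $(x,d)$ returns $H(x)$ and $DH(x)(d)$. A *deterministic method* computes from the first $k$ answers, for $k=0,1,\dots$, an output $z^k\in\mathbb R^n$ and the next query.

The rules of a method are arbitrary and may use all constants in Definition 2.1. We extend them arbitrarily to sequences of answers on which they are undefined.

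## 3 The Lower Bound

### 3.1 Statement of the Main Result

**Theorem 3.1 (lower bound for deterministic methods).** *Let $n\ge4$. There is $N_0=N_0(n)$ such that the following assertions hold for every deterministic method.*

**(i)** *For each $N\ge N_0$ there is $H\in\mathcal H_n$ on which*
$$\min_{k\le N}\|z^k-\bar x\|>\exp\big(-N^{12/(n-3)}\big).\tag{3.1}$$

**(ii)** *There is a single $H\in\mathcal H_n$ on which (3.1) holds for infinitely many $N$. If $n\ge16$, then $\limsup_k\|z^k-\bar x\|^{1/k}\ge1$, so the outputs do not converge R-linearly.*

We answer $N$ queries by well-separated vectors, and only afterwards choose the zero and a homeomorphism that produces these answers. The inverse of this homeomorphism has Lipschitz constant $N^{O(1/n)}$, however tightly the queries cluster. Multiplication by a factor of that size restores the modulus of regularity. Assumption (H2) allows the factor to be switched on and off over a range of radii of logarithmic length $N^{O(1/n)}$.

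### 3.2 Two Auxiliary Constructions

The first lemma pulls apart arbitrarily close rays while contracting very little. It rests on the equal-volume power diagrams of Aurenhammer, Hoffmann and Aronov [1], whose short existence proof we include.

**Lemma 3.2 (separation of rays).** *Let $u_1,\dots,u_I\in\mathbb R^m$ be distinct unit vectors. There are sets $\Omega_i\subset B_1(0)$, each of relative volume $1/I$, with the following property. For any $\beta_i\in\Omega_i$ there is a positively homogeneous Lipschitzian mapping $Q\colon\mathbb R^m\to\mathbb R^m$, smooth off the origin, such that*
$$Q(a)\perp a,\qquad\|Q(a)\|\le\|a\|,\qquad\langle Q'(a)h,h\rangle\ge-\|h\|^2,$$
$$Q(u_i)=\beta_i^\perp:=\beta_i-\langle\beta_i,u_i\rangle u_i,\qquad\|Q'(u_i)\|\le3.$$

**Proof.** With $\beta$ uniform in the unit ball, consider
$$w\mapsto\mathbb E\max_i\big(\langle\beta,u_i\rangle-w_i\big)+\frac1I\sum_iw_i.$$
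This function is differentiable, since ties have probability zero. It is unchanged by adding a constant to all $w_i$, and it is coercive on $\{\min_iw_i=0\}$. At a minimizer, each set
$$\Omega_i:=\{\beta\in B_1(0)\mid\langle\beta,u_i\rangle-w_i>\langle\beta,u_j\rangle-w_j\text{ for all }j\ne i\}$$
has relative volume $1/I$.

For $\beta_i\in\Omega_i$, the convex function $\max_i(w_i+\langle\beta_i,u-u_i\rangle)$ is affine near $u_j$ with gradient $\beta_j$. Mollification gives a smooth convex $\psi$ with the same gradients near these points and with $\|\nabla\psi\|\le1$. Put
$$Q(a):=\|a\|\nabla\psi(\hat a)-\langle\nabla\psi(\hat a),\hat a\rangle a,\qquad Q(0):=0.$$
Write $u=\hat a$, $\beta=\nabla\psi(u)$, $A=\nabla^2\psi(u)$, and $h=su+k$ with $k\perp u$. Then
$$Q'(a)h=s\beta+Ak-\big(\langle Ak,u\rangle+\langle\beta,k\rangle\big)u-\langle\beta,u\rangle h.$$
Hence $\langle Q'(a)h,h\rangle=\langle Ak,k\rangle-\langle\beta,u\rangle\|k\|^2\ge-\|h\|^2$. At $u_i$ we have $A=0$, which gives the last bound. $\square$

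The second lemma prescribes directional derivatives. It is essential that its constant $\Gamma$ does not depend on how close the given directions are to each other. We write points of $\mathbb R^n$ as $(s,e)\in\mathbb R\times\mathbb R^{n-1}$ and call $\mathbb R\times\{0\}$ the *axis*.

**Lemma 3.3 (prescribed directional derivatives).** *Let $n\ge4$, $\eta>0$, and distinct unit vectors $f_1,\dots,f_N\in\mathbb R^{n-1}$ be given. There is $\Gamma>0$ with the following property. Suppose that $q_j=(s_j,e_j)$, $1\le j\le l\le N$, satisfy $\|q_j\|\le1/\eta$ and $\|e_j\|\ge\eta$, and that the $\hat e_j$ are distinct. Then for all small $\theta>0$ there is a directionally differentiable homeomorphism $\Psi$ of $\mathbb R^n$ such that:*

**(a)** *$\Psi$ has Lipschitz constant $O(1)$, and it is the identity on the axis and outside a ball of radius $O(\theta)$ about $0$.*

**(b)** *Off the axis $\Psi$ is smooth, $\|(\Psi')^{-1}\|\le3$, and $\partial_s\Psi=(1,0)+O(\theta)$.*

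**(c)** *$\Psi'(0;q_j)=(0,\Gamma f_j)$ for all $j\le l$.*

*The $O$-terms refer to $\theta\downarrow0$ and may depend on the $q_j$.*

**Proof.** We compose three mappings. The cutoff $\chi(s,e):=\xi(|s|/\theta)\,\xi(\|e\|/\theta^2)$ is supported in $Y:=\{|s|\le2\theta,\ \|e\|\le2\theta^2\}$. It satisfies $\|e\|\|\nabla_e\chi\|\le4$ and $\|e\||\partial_s\chi|\le4\theta$.

*Separation.* Apply Lemma 3.2 to the $\hat e_j$ and put
$$S(s,e):=\big(s,\ e+\tfrac1{10}\chi(s,e)Q(e)\big).$$
The second component is strongly monotone in $e$ with modulus $1/2$. Thus $S$ is a homeomorphism, and off the axis $\partial_sS=(1,0)+O(\theta)$ and $\|(S')^{-1}\|\le3$. For small $\tau>0$ we have $S(\tau q_j)=\tau q_j'$, where $q_j':=(s_j,e_j')$ and $e_j':=e_j+Q(e_j)/10$. Note that $\|e_j\|\le\|e_j'\|\le2\|e_j\|$.

If the $\beta_j$ are independent and uniform in $\Omega_j$, the directions of the $e_j'$ are independent, with densities bounded in terms of $n$ and $N$. By a union bound, we can choose the $\beta_j$ so that these directions are separated by a positive constant depending only on $n$ and $N$.

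*Transport.* Let $X$ be the open set of $l$-tuples of points whose $e$-components are nonzero and have distinct directions. Its complement is semialgebraic of codimension at least $n-2\ge2$, so $X$ is connected. The tuple $(q_j')$ lies in a compact subset of $X$ determined by $n,N,l,\eta$. Cover this subset by finitely many closed balls in $X$, and join their centers to the tuple $((0,f_j))_j$ by polygonal paths in $X$.

We obtain paths $q_j(t)=(s_j(t),e_j(t))$, $0\le t\le1$, from $q_j'$ to $(0,f_j)$ such that
$$\|e_j(t)\|\ge\eta_1,\qquad\|\hat e_j(t)-\hat e_k(t)\|\ge2\eta_1\ \ (j\ne k),\qquad\|\dot q_j(t)\|\le1/\eta_1.$$
Here $\eta_1>0$ depends only on $n,\eta,f_1,\dots,f_N$. The vector fields
$$V_t(s,e):=\chi(s,e)\sum_j\xi\Big(\frac{\|\hat e-\hat e_j(t)\|}{\eta_1}\Big)\frac{\|e\|}{\|e_j(t)\|}\,\dot q_j(t),$$
extended by zero to the axis, are smooth off the axis. For $\theta\le1$ their Lipschitz constants are bounded in terms of $N$ and $\eta_1$. Their time-one flow $\Phi$ is therefore bi-Lipschitzian with a constant $\Gamma_0\ge1$ that is independent of $\theta$ and of the $q_j$.

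Since $\partial_sV_t=O(\theta)$, Gronwall's inequality gives $\partial_s\Phi=(1,0)+O(\theta)$. For small $\tau>0$, the curve $t\mapsto\tau q_j(t)$ is a trajectory, so $\Phi(\tau q_j')=\tau(0,f_j)$. At a point $p$ of the axis, the uniformly Lipschitzian fields $V_t(p+\tau\,\cdot)/\tau$ converge locally uniformly as $\tau\downarrow0$. Their flows converge too, and so $\Phi$ is directionally differentiable at $p$.

*Dilation.* Set $\Gamma:=3\Gamma_0$. Choose a smooth $g\ge0$ on $[0,\infty)$ with bounded support, with $g'\ge-1/2$, and with $g(t)=(\Gamma-1)t$ on $[0,2]$. Put
$$E(s,e):=\big(s,\ e+\xi(|s|/(2\theta))\,\theta^2g(\|e\|/\theta^2)\,\hat e\big).$$
As for $S$, this is a homeomorphism with $\partial_sE=(1,0)+O(\theta)$ and $\|(E')^{-1}\|\le3$. It is smooth and equals $(s,\Gamma e)$ on $Y$.

Let $\Psi:=E\circ\Phi\circ S$. Only the bound on $(\Psi')^{-1}$ remains to be checked. Outside $Y$ we have $\Psi=E$. The mapping $\Phi\circ S$ preserves $Y$, and at points of $Y$ off the axis
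$$\|(\Psi')^{-1}(h_1,h_2)\|=\|((\Phi\circ S)')^{-1}(h_1,h_2/\Gamma)\|\le(1+O(\theta))|h_1|+\|h_2\|.$$
This proves (b). $\square$

### 3.3 Resisting Finitely Many Evaluations

**Proposition 3.4 (finite construction).** *Let $n\ge4$, let $N\ge N_0(n)$, and put*
$$W:=N^{1/(n-3)},\qquad T:=W^{12}/6.$$
*For every deterministic method there are a Lipschitzian, directionally differentiable homeomorphism $K$ of $\mathbb R^n$ and a point $c$ with $\|c\|\le e^{-4T}$ such that:*

**(a)** *$K(x)=x$ for $\|x\|\ge1$, and $K(x)=x-c$ for $\|x-c\|\le e^{-8T}$.*

**(b)** *$K^{-1}$ has Lipschitz constant $2$, and $\Delta_K(x;c)\le W^{-1/2}$ for all $x\ne c$.*

**(c)** *When the method runs on $K$, its first $N$ query points and its outputs $z^0,\dots,z^N$ are at distance at least $2e^{-5T}$ from $c$.*

**Proof.** We magnify domain and range by $e^{4T}$, so that $c$ will lie in the unit ball, and undo this at the end. Constants $C$ depend only on $n$, and $N$ is large in terms of $n$. Put
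$$\ell:=W^5\log W,\qquad\lambda_0:=\ell\log W,\qquad\lambda(t):=1+(\lambda_0-1)\,\xi(|t|/T-2),$$
$$\Lambda(y):=\lambda(\log\|y\|)\,y,\qquad\delta(x):=\xi(\log\|x\|/T),$$
with $\Lambda(0)=0$ and $\delta(0)=1$. Since $|\lambda'|\le2\lambda_0/T\le1/2$, the mapping $\Lambda$ is a diffeomorphism with $\|(\Lambda')^{-1}\|\le2$ and $\|\Lambda'\|\le2\lambda_0$. Fix distinct unit vectors $f_1,\dots,f_N\in\mathbb R^{n-1}$, and take $\Gamma$ from Lemma 3.3 with $\eta=e^{-3T}$.

**Step 1: the answers.** To each query $(x,d)$ we assign a pair $(y,w)$ and answer with $\Lambda(y)$ and $\{\Lambda'(y)w\}$. If $\|x\|\ge e^{2T}$, the pair is $(x,d)$.

Let $x_1,x_2,\dots$ be the other distinct query points in order of appearance. Put $\delta_i:=\delta(x_i)>0$ and $R_i:=\max\{\|x_i\|,1\}$. When $x_i$ first appears, choose a unit vector $v_i$ with
$$\|v_i-\hat x_i\|\le\delta_i,\qquad{\rm dist}(v_i;\mathbb Rv_j)\ge\delta_i/W\quad(j<i),\tag{3.2}$$
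where $\hat x_i$ is any unit vector if $x_i=0$. This is possible because the second condition excludes a fraction at most $CNW^{1-n}=CW^{-2}$ of the cap defined by the first. Choose also a linear isometry $O_i\colon\mathbb R^{n-1}\to v_i^\perp$.

If $\hat d$ is the $j$th distinct direction queried at $x_i$, assign
$$y=y_i:=R_iv_i,\qquad w=\Gamma\|d\|\,O_if_j.\tag{3.3}$$
For $d=0$ assign $(y_i,0)$. This determines $N$ queries and the outputs $z^0,\dots,z^N$. We shall construct $G$ whose values and directional derivatives at the queries are the assigned pairs, and then set $K=\Lambda\circ G$.

**Step 2: the zero.** Choose $c\in B_1(0)$ at distance at least $1/W$ from all outputs and from all the sets $x+\mathbb Rd$ given by the queries. This excludes volume at most $CNW^{1-n}$. Excluding a further null set, we require that $c$ lie on no line through two points $x_i$, and in no set $x_i+{\rm span}\{d,d'\}$ with $d,d'$ queried at $x_i$.

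The vectors $a_i:=x_i-c$ then have distinct directions $u_i$, and
$$R_i/(2W)\le\|a_i\|\le2R_i.\tag{3.4}$$

**Step 3: separating the query points.** Apply Lemma 3.2 to the $u_i$, with $\beta_i$ to be chosen below. If there are no points $x_i$, take $Q=0$. Put $\iota(x):=\xi(-\log\|x-c\|/T)$, with $\iota(c)=0$, and
$$M(x):=x-\delta(x)c+\tfrac14\delta(x)\iota(x)Q(x-c).$$
The functions $1-\delta$ and $\nabla\delta$ vanish for $\|x\|\le e^T$. Also $\|\nabla\delta\|\le C/T$ and $\|x-c\|\|\nabla(\delta\iota)(x)\|\le C/T$. Hence $\langle M'(x)h,h\rangle\ge\|h\|^2/2$, so $M$ is a diffeomorphism. Using $Q'(a)a=Q(a)$, we obtain
$$\|(M')^{-1}\|\le2,\quad\|M'(x_i)\|\le2,\quad\|M(x)-(x-c)\|\le\tfrac12\|x-c\|,\quad\Delta_M(x;c)\le C/T.\tag{3.5}$$
Furthermore,
$$b_i:=M(x_i)=x_i-\delta_ic+\tfrac14\delta_i\|a_i\|\beta_i^\perp.\tag{3.6}$$

Let $\alpha_i$ be the angle between $b_i$ and $v_i$, and let $\nu_i:=\log(R_i/\|b_i\|)$. For any $\beta_i$ in the unit ball, formula (3.6) gives
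$$\alpha_i\le\pi\delta_i,\qquad|\nu_i|\le\delta_i\log(4W),\qquad\tfrac14\le e^{\nu_i}\le4W.\tag{3.7}$$
Indeed, for $\delta_i=1$ this follows from (3.4) and $\|b_i-a_i\|\le\|a_i\|/2$. For $\delta_i<1$ we have $\|x_i\|>e^T$, so $\|b_i-x_i\|\le\delta_i\|x_i\|/3$, and we use (3.2).

We claim that the $\beta_i\in\Omega_i$ can be chosen so that the spaces $\Pi_i:={\rm span}\{v_i,b_i\}$ are planes and
$$\|p-p'\|\ge9\sigma\min\{\delta_i,\delta_j\}\quad\text{for all unit }p\in\Pi_i,\ p'\in\Pi_j,\ i\ne j,\tag{3.8}$$
where $\sigma=W^{-5}/C$. The use of random choices to obtain disjoint thick paths is in the spirit of Kolmogorov and Barzdin [10].

First let the $\beta_i$ be independent and uniform in the whole unit ball. The point $b_i/\|a_i\|$ lies within $1/2$ of $u_i$, in a fixed hyperplane orthogonal to $u_i$, and has density at most $C\delta_i^{1-n}$ there. So $\hat b_i$ has density at most $C\delta_i^{1-n}$ on the sphere. Let $g_i$ be the direction of the projection of $b_i$ onto $v_i^\perp$, which is defined almost surely. Since $\alpha_i\le\pi\delta_i$, integration in polar coordinates about $v_i$ shows that $g_i$ has density at most $C$ on the unit sphere of $v_i^\perp$.

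For $i\neq j$ put
$$X_1:={\rm dist}(g_i;{\rm span}\{v_i,v_j\}),\qquad X_2:={\rm dist}(g_j;{\rm span}\{v_i,v_j,g_i\}).$$
Then $\mathbb P(X_1<t)\le Ct^{n-2}$ and $\mathbb P(X_2<t\mid g_i)\le Ct^{n-3}$. Consequently
$$\mathbb P(X_1X_2<t)\le Ct^{n-3}\,\mathbb EX_1^{3-n}\le Ct^{n-3}.$$
Now draw each $\beta_i$ uniformly from $\Omega_i$ instead. This multiplies the bound by at most $N^2$. There are at most $N^2$ pairs, and $N^4=W^{4(n-3)}$, so some choice gives $X_1X_2\ge W^{-4}/C$ for all pairs.

The parallelepiped spanned by $v_i,g_i,v_j,g_j$ has volume ${\rm dist}(v_i;\mathbb Rv_j)X_1X_2$. This volume does not depend on which orthonormal bases of $\Pi_i$ and $\Pi_j$ are used, so it is at most $\|p-p'\|$. Together with (3.2), this proves (3.8).

**Step 4: matching the values.** Let $J_i$ be a quarter turn on $\Pi_i$ and zero on $\Pi_i^\perp$. Orient it so that $A_i:=\nu_iI+\alpha_iJ_i$ satisfies $\exp(A_i)b_i=y_i$. Define the smooth function
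$$\zeta_i(b):=\xi\Big(\frac{2\,{\rm dist}(\hat b;\Pi_i)}{\sigma\delta_i}\Big)\,\xi\Big(\frac{20\,|\log(\|b\|/\|b_i\|)|}{T\delta_i}\Big),\qquad\zeta_i(0):=0,$$
and let $Z_i$ be its support.

For $b\in Z_i$, (3.7) gives $|\log(\|b\|/R_i)|\le T\delta_i/4$. Since $\delta(y_i)=\delta_i$, it follows that $|\delta(b)-\delta_i|\le\delta_i/2$. In particular, $Z_i\subset\{e^{-T}<\|b\|<e^{2T}\}$. If $Z_i$ met $Z_j$ for some $j\ne i$, then $\delta_i$ and $\delta_j$ would differ by a factor of at most $3$. The unit circles of $\Pi_i$ and $\Pi_j$ would then be within $2\sigma(\delta_i+\delta_j)\le8\sigma\min\{\delta_i,\delta_j\}$ of each other, contrary to (3.8). So the $Z_i$ are disjoint.

Put $P(b):=\exp(\zeta_i(b)A_i)b$ on $Z_i$, and $P(b):=b$ elsewhere. On $Z_i$,
$$P'(b)=\exp(\zeta_i(b)A_i)\big(I+A_ib\,\nabla\zeta_i(b)^{\mathsf T}\big).$$
The exponential has norm at most $4W$, and its inverse has norm at most $4$. By (3.7) and the definition of $\zeta_i$,
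$$\|A_ib\|\|\nabla\zeta_i(b)\|\le C\ell,\qquad|\langle\nabla\zeta_i(b),b\rangle|\le\frac C{T\delta_i},\qquad\langle\nabla\zeta_i(b),J_ib\rangle=0.$$
Thus $|\langle\nabla\zeta_i(b),A_ib\rangle|\le1/2$. The rank-one inversion formula and the expression for $P'$ yield
$$\|(P')^{-1}\|\le C\ell,\qquad\|P'\|\le CW\ell,\qquad\|P'(b)b-P(b)\|\le\frac{CW\log W}T\|b\|.$$
Being a proper local diffeomorphism of $\mathbb R^n$, the mapping $P$ is a diffeomorphism.

The diffeomorphism $F:=P\circ M$ satisfies $F(x_i)=y_i$. It equals $x$ for $\|x\|\ge e^{2T}$ and $x-c$ for $\|x-c\|\le e^{-2T}$. By (3.5),
$$\|(F')^{-1}\|\le C\ell,\qquad\|F(x)\|\le CW\|x-c\|,\qquad\Delta_F(x;c)\le CW\ell/T.\tag{3.9}$$
In addition, $F_i:=F'(x_i)$ and its inverse have norms at most $W^7$.

**Step 5: matching the derivatives.** Fix $i$, and let $d_1,\dots,d_l$ be the distinct unit directions queried at $x_i$, in order of appearance. If there are none, no change is needed at $x_i$. Put
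$$L_i(s,e):=sa_i/R_i+F_i^{-1}O_ie.$$
By (3.4) and (3.9), $\|F_ia_i/R_i-v_i\|\le1/2$. Hence the singular values of $F_iL_i$ lie in $[1/2,3/2]$.

The vectors $q_j=(s_j,e_j):=L_i^{-1}d_j$ satisfy $\|q_j\|\le2W^7\le1/\eta$ and
$$\|e_j\|\ge W^{-7}{\rm dist}(d_j;\mathbb Ra_i)=W^{-7}\,\frac{{\rm dist}(c;x_i+\mathbb Rd_j)}{\|a_i\|}\ge\eta.$$
Their $e$-components have distinct directions. Otherwise some $d_j-td_k$ with $j\ne k$ and $t>0$ would be a nonzero multiple of $a_i$, which Step 2 excludes. So Lemma 3.3 supplies a mapping $\Psi$, and we set
$$\Psi_i(x):=x_i+L_i\Psi\big(L_i^{-1}(x-x_i)\big).$$

For small $\theta$, the $\Psi_i$ differ from the identity only inside disjoint small balls about the $x_i$, all contained in $\{\|x\|<e^{2T},\ \|x-c\|>e^{-2T}\}$. Let $G:=F\circ\Psi_i$ on these balls and $G:=F$ elsewhere. Then $G$ is a Lipschitzian, directionally differentiable homeomorphism with
$$G(x_i)=y_i,\qquad G'(x_i;d_j)=F_iL_i(0,\Gamma f_j)=\Gamma O_if_j.$$
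For $\|x\|\ge e^{2T}$ we have $G(x)=x$ and $G'(x)=I$. Thus $G$ reproduces all pairs from Step 1.

We check that, for small $\theta$, the bounds (3.9) hold for $G$ with a larger $C$, the first one off finitely many segments. The second bound follows by continuity. In the $i$th ball, off the line through $c$ and $x_i$, continuity of $F'$ and Lemma 3.3(b) give
$$\|G'(x)h\|\ge\tfrac12\|F_i\Psi_i'(x)h\|\ge\tfrac1{18}\|F_ih\|.$$
At these points $\Psi_i'(x)(x-c)=a_i+O(\theta)$, by Lemma 3.3(a,b). Hence $\Delta_G(x;c)=\Delta_F(x_i;c)+O(\theta)$. On that line $\Psi_i$ is the identity, so there $\Delta_G(x;c)=\Delta_F(x;c)$.

**Step 6: restoring the modulus of regularity.** Let $K:=\Lambda\circ G$. By induction on the queries, the method run on $K$ receives exactly the answers of Step 1.

Where $e^{-3T}\le\|G(x)\|\le e^{3T}$, we have $\Lambda'(G(x))=\lambda_0I$. There $\|K'(x)^{-1}\|\le C\ell/\lambda_0\le2$ off the exceptional segments. Elsewhere $G$ is locally a translation, so again $\|K'(x)^{-1}\|\le2$. The images of the exceptional segments are finitely many smooth arcs, and almost every line segment misses them. Integration along segments and continuity show that $K^{-1}$ has Lipschitz constant $2$.

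Since $\Lambda'(y)y-\Lambda(y)=\lambda'(\log\|y\|)y$, we also obtain
$$\Delta_K(x;c)\le2\lambda_0\frac{CW\ell}T+\frac{2\lambda_0}T\,CW\le\frac{C\log^3W}W\le W^{-1/2}.$$
Finally, $K(x)=x$ for $\|x\|\ge e^{4T}$, and $K(x)=x-c$ for $\|x-c\|\le e^{-4T}$. Undoing the magnification gives (a) and (b). Assertion (c) follows from Step 2, because $e^{-4T}/W\ge2e^{-5T}$. $\square$

### 3.4 Proof of Theorem 3.1

For large $N$, the mapping $K$ of Proposition 3.4 belongs to $\mathcal H_n$. Since $2e^{-5T}>e^{-6T}=\exp(-N^{12/(n-3)})$, assertion (i) follows.

To prove (ii), we nest copies of this construction. Put $\eta_s:=2^{-s-6}$, and start with $H_0(x)=x$, $c_0=0$ and $\rho_0=1$. Suppose that $H_s$ is a directionally differentiable homeomorphism with Lipschitz constant $\kappa_s\ge1$, that its inverse has Lipschitz constant $2$, and that $H_s(x)=x-c_s$ on $B_{2\rho_s}(c_s)$. Choose $N_{s+1}>N_s$ so large that the corresponding $W_{s+1}$ and $T_{s+1}$ satisfy
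$$W_{s+1}^{-1/2}\le\eta_{s+1},\qquad2\kappa_se^{-4T_{s+1}}\le\eta_s,\qquad e^{-T_{s+1}}\le\rho_s.\tag{3.10}$$

For a homeomorphism $K$ that is the identity outside the unit ball, define
$$H_{s+1}(x):=\begin{cases}\rho_sK\big((x-c_s)/\rho_s\big),&\|x-c_s\|<2\rho_s,\\ H_s(x),&\|x-c_s\|>\rho_s.\end{cases}$$
The two formulas agree on their overlap. An evaluation of $H_{s+1}$ at $(x,d)$ can be simulated by one of $K$ at $((x-c_s)/\rho_s,d)$. So running the given method on $H_{s+1}$, with outputs rescaled in the same way, is a deterministic method for $K$. Take $K$ and $c$ from Proposition 3.4 for this method and $N_{s+1}$. Put
$$c_{s+1}:=c_s+\rho_sc,\qquad\rho_{s+1}:=\tfrac12\rho_se^{-8T_{s+1}}.$$
The inductive hypotheses then hold for $s+1$.

The balls $B_{\rho_s}(c_s)$ decrease to a point $\bar x$, and by (3.10)
$$\|\bar x-c_s\|\le2\rho_se^{-4T_{s+1}}\le\eta_s\rho_s/\kappa_s.\tag{3.11}$$
All $H_t$ with $t\ge s$ agree outside $B_{\rho_s}(c_s)$ and map this ball onto $B_{\rho_s}(0)$. They therefore converge uniformly to a homeomorphism $H$ that satisfies Definition 2.1(a), with $H(\bar x)=0$.

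Given $x\ne\bar x$, let $s$ be the first index with $x\notin B_{\rho_s}(c_s)$. Then $H=H_s$ near $x$, and $\Delta_{H_s}(x;c_s)\le\eta_s$. By (3.11),
$$\|H(x)+H'(x;\bar x-x)\|\le\eta_s\|x-c_s\|+\kappa_s\|\bar x-c_s\|\le4\eta_s\|x-\bar x\|.$$
As $x\to\bar x$ we have $s\to\infty$, so Definition 2.1(b) holds.

On the annulus $\rho_s<\|x-c_s\|<2\rho_s$ we have $H(x)=x-c_s$. For $z\ne0$ and $t_s:=3\rho_s/(2\|z\|)$, (3.11) therefore gives $H(\bar x+t_sz)/t_s\to z$. This proves Definition 2.1(c), and so $H\in\mathcal H_n$.

For $s\ge1$, the first $N_s$ query points of the method on $H_s$ lie outside $B_{\rho_s}(c_s)$, by Proposition 3.4(c). The method thus receives the same first $N_s$ answers on $H$. For $k\le N_s$ we conclude that
$$\|z^k-\bar x\|\ge2\rho_{s-1}e^{-5T_s}-\rho_s>\rho_{s-1}e^{-5T_s}\ge e^{-6T_s}.$$
This is (3.1) for $N=N_s$. The last assertion follows because $12/(n-3)<1$ for $n\ge16$. $\square$

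## 4 Discussion of the Lower Bound and Comparison with Other Methods

We first show that the exponent in Theorem 3.1 has the right dependence on $n$, up to a constant factor.

**Proposition 4.1 (upper bound by grid search).** *Let $H$ be continuous and metrically regular around a zero $\bar x$, and let (H1) and (H2) hold. Then there are $r,\mu,C_1>0$ such that*
$$\frac{\|x-\bar x\|}\mu\le\|H(x)\|\le C_1\|x-\bar x\|\log\frac{er}{\|x-\bar x\|}\qquad\text{for }0<\|x-\bar x\|\le r.\tag{4.1}$$
*Given these constants and a point within $r/2$ of $\bar x$, a deterministic method reaches accuracy $\varepsilon$ with $O((\log\frac1\varepsilon)^{n+1})$ values of $H$.*

**Proof.** At any zero of $H$, the vector $d=0$ is a Newton direction. Hence (H1) with $z=\bar x-x$, together with (H2), shows that $\bar x$ is an isolated zero. Metric regularity then gives the first inequality.

For $x$ in a small ball $B_r(\bar x)$, solvability of the Newton inclusion and (H1) provide some $w\in\widetilde DH(x)(\bar x-x)$. By (H2), $\|H(x)+w\|\le\|x-\bar x\|$. Fix a unit vector $u$ and put $g(t):=\|H(\bar x+tu)\|/t$. For each $t\in(0,r]$ it follows that
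$$g((1-h)t)\le g(t)+h+o(h)$$
along some sequence $h\downarrow0$. The continuous function $\tau\mapsto g(re^{-\tau})$ thus has lower right Dini derivative at most $1$ everywhere. So $g(t)\le g(r)+\log(r/t)$, which proves (4.1).

Suppose that $\bar x\in B_\rho(z)$ with $\rho\le r/2$. Evaluate $H$ on a net of this ball with mesh $\gamma\rho/\log(er/\rho)$. If $\gamma$ is small in terms of $\mu C_1$, then (4.1) places the point of least residual within $\rho/2$ of $\bar x$. This takes $O(\log^n(er/\rho))$ evaluations, and $O(\log\frac1\varepsilon)$ repetitions suffice. $\square$

**Corollary 4.2 (deterministic complexity).** *Let $n\ge4$. Let $N_n(\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee error at most $\varepsilon$ on all of $\mathcal H_n$. For all sufficiently small $\varepsilon$,*
$$\Big(\log\frac1\varepsilon\Big)^{(n-3)/12}\le N_n(\varepsilon)\le C(n)\Big(\log\frac1\varepsilon\Big)^{n+1}.$$

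**Proof.** The first inequality follows from Theorem 3.1(i). On $\mathcal H_n$, the preceding argument gives (4.1) with $r=\mu=C_1=2$, since $\|\bar x\|<1$ and $g(2)\le3/2$. Start the search at the origin. $\square$

If $H$ is Lipschitzian around $\bar x$, the logarithm in (4.1) can be omitted, and the same search converges linearly. The effect in Theorem 3.1(ii) thus depends on the non-Lipschitzian generality of [6].

Finally, the restrictions to deterministic methods, to evaluations of $DH$, and to higher dimensions all matter. Recall that $\partial_BH(x)$ is the set of limits of Jacobians at points converging to $x$. Part (iii) below uses the compass differences of Khan and Yuan [9].

**Proposition 4.3 (three superlinear methods).** *Let $H\in\mathcal H_n$. From every starting point, each of the following methods either reaches $\bar x$ or converges to it R-superlinearly, in case (ii) almost surely.*

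**(i)** *Qi's iteration $x^{k+1}=x^k-A_k^{-1}H(x^k)$ with any $A_k\in\partial_BH(x^k)$.*

**(ii)** *The method that takes the classical Newton step from a point drawn uniformly from $B_{2^{-k^2}}(x^k)$. It uses $n$ evaluations per step.*

**(iii)** *For $n=2$, the iteration in (i) with $A_k$ replaced by the matrix with columns $\frac12(H'(x^k;e_i)-H'(x^k;-e_i))$, where $e_1,e_2$ are the coordinate vectors. It uses four evaluations per step.*

**Proof.** Fix $x\ne\bar x$. Put $a:=x-\bar x$ and $\omega:=\limsup_{x'\to x}\Delta_H(x';\bar x)$. Then $\omega\le1/8$, and $\omega\to0$ as $x\to\bar x$. Passing to the limit from points of differentiability gives
$$\|A^{-1}\|\le2,\qquad\|Aa-H(x)\|\le\omega\|a\|\qquad\text{for all }A\in\partial_BH(x).\tag{4.2}$$
This proves (i).

In (ii), Rademacher's theorem shows that $n$ evaluations almost surely give the Jacobian at the sampled point. By (2.1),
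$$\|x^{k+1}-\bar x\|\le\epsilon_k\big(\|x^k-\bar x\|+2^{-k^2}\big),$$
where $\epsilon_k\le1/4$ is twice the defect at that point. Hence $x^k\to\bar x$, so $\epsilon_k\to0$, and the convergence is R-superlinear.

For (iii), the second bound in (4.2) extends to the convex hull of $\partial_BH(x)$. Clarke's mean value theorem and upper semicontinuity of the generalized Jacobian [3, Propositions 2.6.2 and 2.6.5] give
$$\|H'(x;d+ta)-H'(x;d)-tH(x)\|\le\omega|t|\|a\|\qquad\text{for all }d\text{ and }t.$$
The odd mapping $U(d):=\frac12(H'(x;d)-H'(x;-d))$ satisfies $\|U(d)\|\ge\|d\|/2$. Take a unit vector $f\perp a$, and define a linear mapping by $L(sf+ta):=sU(f)+tH(x)$. Then
$$\|U(d)-Ld\|\le\omega|\langle d,\hat a\rangle|.$$
The matrix $A$ in (iii) therefore satisfies $\|A-L\|\le\omega$, and its least singular value is at least $\frac12-2\omega\ge\frac14$. Since $La=H(x)$, the new error is at most $4\omega\|a\|$. $\square$

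## 5 Concluding Remarks

For $n\ge16$, the local theorem of [6] cannot be strengthened under its own assumptions to a superlinear, or even linear, rate per deterministic evaluation of $H$ and $DH$. The obstruction concerns access by evaluations. It does not apply when an explicit description of $DH(x)$ allows (1.2) to be solved directly.

Two questions remain open. The first is the exact exponent in Corollary 4.2, where we have not optimized the constant $12$. The second is the least dimension in which no deterministic method converges superlinearly on all of $\mathcal H_n$. Such a method exists in the plane and does not exist for $n\ge16$, and our results do not decide the dimensions in between.
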